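\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bmo}{\mathrm{bmo}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The asymptotically sharp smallness condition for Picard iteration\\ of the adjoint equation in non-homogeneous\\ stochastic linear-quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Picard iteration by which Chen and Luo solved the adjoint backward stochastic differential equation (BSDE) of a non-homogeneous linear-quadratic (LQ) problem with $n$-dimensional state, bounded random coefficients and regime switching. They assume that $DR^{-1}D^{\top}$ is sufficiently small, and we determine how small it has to be. Given a bounded nonnegative solution $P$ of the stochastic Riccati equation, suppose that the product of the uniform operator norms of $DR^{-1}D^{\top}$ and $P$ is at most $s/\log n$, with $s$ fixed and $n$ large. The iteration always converges if $s<2\pi^{2}/3$. It can diverge if $s>2\pi^{2}/3$, although the BSDE stays uniquely solvable. Damping moves the threshold for contractivity to $\pi^{2}$, and arbitrary affine combinations of iterates move it to $2\pi^{2}$. The last number is also the threshold above which one half of the optimal feedback can have infinite cost.
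\end{abstract}

\textbf{MSC-classification}: 93E20, 60H10, 49N10.

\section{Introduction}
The feedback solution of a stochastic LQ problem with random coefficients rests on the stochastic Riccati equation, which was introduced by Bismut \cite{Bismut} and solved in general by Tang \cite{Tang}. Wen et al.\ \cite{Wen} treated regime switching. Non-homogeneous terms add a linear adjoint BSDE, whose coefficients contain the martingale integrand of the Riccati solution and are only of BMO type. For a scalar state, this equation was solved by Hu et al.\ \cite{HSX}.

Linear systems with BMO coefficients are more delicate. Delbaen and Tang \cite{DT} solved them under sliceability conditions. Jackson and \v{Z}itkovi\'c \cite{JZ} and Jackson \cite{Jackson} showed that uniqueness and existence can fail, and \cite{Jackson} characterizes well-posedness by a reverse H\"older inequality. Chen and Luo \cite{CL} solved the adjoint system for an $n$-dimensional state with regime switching by showing that its Picard map is a contraction on short intervals. Their hypothesis is
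\begin{equation}\label{small}
|DR^{-1}D^{\top}|\leq L_{\sigma}
\end{equation}
for an unspecified small constant $L_\sigma$, where $D$ is the coefficient of the control in the diffusion and $R$ is the control weight. Shao et al.\ \cite[Proposition 1]{SXZ} later obtained square integrable solutions of a multi-dimensional adjoint equation in a model without switching. These works do not say how large $L_{\sigma}$ may be before the iteration breaks down, or whether it breaks down at all.

We answer this question asymptotically in $n$. Multiplying the cost by a constant changes $L_{\sigma}$ but not the linear part of the Picard map, so the relevant parameter is $\kappa=L_{\sigma}\sup\|P\|$. The criterion of \cite[Lemma 3.1]{CL} cannot cover all problems with a given $\kappa$ unless $\kappa=O(n^{-1/2})$ (Remark \ref{rem}). Our first result confines the spectrum of the Picard map, for $\kappa=s/\log n$ and large $n$, to a small neighbourhood of the arc
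\begin{equation}\label{arc}
\mathcal{A}_{s}=\{1-e^{\ii\vartheta}:|\vartheta|\leq s/(2\pi)\}.
\end{equation}
The bound does not depend on the horizon, the control dimension, the Markov chain or the other coefficients. Our second result is an example with a scalar control whose spectrum asymptotically fills this arc. Our third result reads off the thresholds. In particular, the best constant for the iteration of \cite{CL} is
\[
L_{\sigma}\sup\|P\|=\Big(\frac{2\pi^{2}}{3}+o(1)\Big)\frac{1}{\log n}.
\]
At three times this value the control problem itself changes: one half of the optimal feedback may cease to be admissible. Throughout, a solution of the Riccati equation is taken as given, since the adjoint equation is defined in terms of it.

Several ideas come from elsewhere. The growth $\log n$ of matrix paraproducts was found by Katz \cite{Katz} and Nazarov et al.\ \cite{NTV,NPTV}. Using a family of resolvents as Bellman functions, and then solving an extremal problem in the parameter, is an idea from the literature on the matrix Carleson embedding theorem; see \cite{NPTV,CT}. Conjugation by random signs is the device by which Mei \cite{Mei} relates paraproducts to triangular truncation, whose norm is asymptotic to $\pi^{-1}\log n$ \cite{ACN}. The annulus \eqref{annulus} below is a stochastic counterpart of Kalman's return difference inequality \cite{Kalman}. The new ingredients are an exact identity for resolvents of the nonlinear Riccati solution, see \eqref{identity}, and a family of explicit Riccati solutions that can be restarted indefinitely in a fixed dimension.

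Section 2 describes the problem and states the three theorems. Section 3 proves them in the same order.

\section{Formulation of the problem and main results}
Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\mathcal{F}^{W}_{t}\}$, and put $\E_{t}=\E[\,\cdot\mid\mathcal{F}^{W}_{t}]$. Let $\alpha$ be an independent Markov chain on $\mathcal{M}=\{1,\dots,\ell\}$ with generator $(q_{ij})$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms and $\ii$ for the imaginary unit. Processes are $\{\mathcal{F}^{W}_{t}\}$-progressively measurable unless they involve $\alpha$. On an interval $\I=[t_{0},t_{1}]$ we use
\[
\|f\|_{2}^{2}=\E\int_{t_{0}}^{t_{1}}|f|^{2}dt,\qquad
[f]=\sup_{\tau}\Big\|\E_{\tau}\int_{\tau}^{t_{1}}|f|\,dt\Big\|_{\infty},\qquad
\|f\|_{\bmo}=[\,|f|^{2}\,]^{1/2},
\]
where $\tau$ ranges over stopping times with values in $\I$. The letter $c$ denotes absolute constants.

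As in \cite{CL}, the state equation and the cost are
\begin{align*}
&dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x\in\mathbb{R}^{n},\\
&J=\E\Big[\int_{0}^{T}\big(\langle Q(X-q),X-q\rangle+\langle R(u-r),u-r\rangle\big)dt+\langle G(X(T)-g),X(T)-g\rangle\Big].
\end{align*}
The coefficients are evaluated at $(t,\alpha_{t})$, and $G,g$ at $\alpha_{T}$. A control is admissible if it is $\mathbb{R}^{m}$-valued, square integrable and progressively measurable for the filtration of $(W,\alpha)$. We assume:

\medskip\noindent
$(\mathscr{A}1)$ In each regime, $A,B,C,D,Q,R,b,\sigma,q,r$ are bounded processes, and $G,g$ are bounded and $\mathcal{F}^{W}_{T}$-measurable.

\smallskip\noindent
$(\mathscr{A}2)$ $Q$ and $G$ are symmetric and nonnegative, and $R$ is symmetric and uniformly positive definite.

\subsection{Stochastic Riccati equation, adjoint BSDE and Picard map}
We omit the argument $(t,i)$ and set
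\[
\mathcal{R}=R+D^{\top}PD,\qquad\Gamma=\mathcal{R}^{-1}(B^{\top}P+D^{\top}PC+D^{\top}\Lambda).
\]
The stochastic Riccati equation (SRE) is
\begin{equation}\label{SRE}
\begin{aligned}
dP=-\Big[&PA+A^{\top}P+C^{\top}PC+\Lambda C+C^{\top}\Lambda+Q\\
&+\textstyle\sum_{j}q_{ij}P(t,j)-\Gamma^{\top}\mathcal{R}\Gamma\Big]dt+\Lambda\,dW,\qquad P(T)=G.
\end{aligned}
\end{equation}
A solution consists of symmetric matrix processes, with $P$ bounded and continuous and $\|\Lambda\|_{\bmo}<\infty$ in each regime. Our size condition has a parameter $\kappa>0$.

\medskip\noindent
$(\mathscr{A}3)$ $(P,\Lambda)$ is a solution of \eqref{SRE}, and for some $\delta>0$, in every regime,
\[
DR^{-1}D^{\top}\leq\delta I_{n},\qquad 0\leq\delta P\leq\kappa I_{n}.
\]

Under \eqref{small} one may take $\delta=L_{\sigma}$. The adjoint BSDE is
\begin{equation}\label{K}
dK=-\Big[(A-B\Gamma)^{\top}K+(C-D\Gamma)^{\top}L+\textstyle\sum_{j}q_{ij}K(t,j)+\eta\Big]dt+L\,dW,\qquad K(T)=Gg,
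\end{equation}
where $\eta=\Gamma^{\top}(D^{\top}P\sigma-Rr)+Qq-Pb-(C^{\top}P+\Lambda)\sigma$. The optimal feedback of \cite{CL} is
\[
u^{*}(t,X,i)=-\Gamma X+\mathcal{R}^{-1}(B^{\top}K+D^{\top}L+Rr-D^{\top}P\sigma).
\]

Let $\mathbb{B}(\I)$ be the Banach space of families $(y(\cdot,i),z(\cdot,i))_{i\in\mathcal{M}}$ of $n$-dimensional processes on $\I$, with $y$ continuous and with finite norm $\max_{i}(\|y(\cdot,i)\|_{\infty}+\|z(\cdot,i)\|_{\bmo})$. For a bounded $\mathcal{F}^{W}_{t_{1}}$-measurable $\zeta$ and for $[f]<\infty$, write the solution of
\[
Y(t)=\zeta+\int_{t}^{t_{1}}f\,ds-\int_{t}^{t_{1}}Z\,dW,\qquad t\in\I,
\]
as $(Y,Z)=\mathcal{N}\zeta+\mathcal{S}f$. Conditional expectation and It\^o's formula for $|Y|^{2}$ give
\begin{equation}\label{basic}
\|\mathcal{N}\zeta\|_{\mathbb{B}(\I)}\leq2\|\zeta\|_{\infty},\qquad\|\mathcal{S}f\|_{\mathbb{B}(\I)}\leq3[f].
\end{equation}
Also $[f_{1}f_{2}]\leq\|f_{1}\|_{\bmo}\|f_{2}\|_{\bmo}$. Hence the operator in the next definition is bounded.

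\begin{definition}
For $(y,z)\in\mathbb{B}(\I)$ put
\[
\Pi_{\I}(y,z)=\mathcal{S}\Big((A-B\Gamma)^{\top}y+(C-D\Gamma)^{\top}z+\textstyle\sum_{j}q_{ij}y(\cdot,j)\Big),\qquad\Pi=\Pi_{[0,T]}.
\]
The \emph{Picard map} is $\mathcal{T}(y,z)=\Pi(y,z)+\mathcal{N}(Gg)+\mathcal{S}\eta$. An affine map is called \emph{contractive} if it is a strict contraction for some equivalent norm.
\end{definition}

This is the map used in \cite[Section 3.2]{CL}, and its fixed points are the solutions of \eqref{K}. Spectra refer to complexified spaces. By Gelfand's formula, a bounded affine map is contractive exactly when its linear part has spectral radius less than one.

We shall often use the following standard inequality. It follows by integrating by parts against the increasing process $\sup_{s\leq t}|X(s)|^{2}$.

\begin{lemma}\label{carleson}
If $X$ is continuous and adapted, then $\E\int_{\I}|f||X|^{2}dt\leq[f]\,\E\sup_{\I}|X|^{2}$.
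\end{lemma}

\subsection{Main results}
The angle that governs the spectrum is
\[
\theta=\frac{\log(1+\kappa)\,\log n}{2\pi}.
\]

\begin{theorem}\label{th1}
Let $(\mathscr{A}1)$--$(\mathscr{A}3)$ hold. Every $\mu\in\spec\Pi$ satisfies
\begin{equation}\label{annulus}
(1+\kappa)^{-1/2}\leq|1-\mu|\leq(1+\kappa)^{1/2}.
\end{equation}
If $n\geq16$ and $\kappa\leq1$, it also satisfies
\begin{equation}\label{disc}
|\mu|\leq2\sin\frac{\min(\theta,\pi)}{2}+c\,\kappa\log\log n.
\end{equation}
\end{theorem}

Since \eqref{annulus} excludes $\mu=1$, BSDE \eqref{K} has exactly one solution in $\mathbb{B}([0,T])$ for every $\kappa$. The divergence found below is therefore a property of the iteration and not a failure of solvability. The next theorem shows that the leading term of \eqref{disc} cannot be improved.

\begin{theorem}\label{th2}
Let $n\geq16$ and $0<\kappa\leq1$, and let $T$ and $(q_{ij})$ be arbitrary. There are regime-independent coefficients satisfying $(\mathscr{A}1)$--$(\mathscr{A}3)$, with
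\[
m=1,\quad R=1,\quad A=B=C=Q=0,\quad|DR^{-1}D^{\top}|\leq\kappa,\quad n^{-1}I_{n}\leq G\leq I_{n},
\]
such that for every $t_{0}\in[0,T)$,
\[
\spec\Pi_{[t_{0},T]}\supset\{1-e^{\ii\vartheta}:|\vartheta|\leq\theta-c\,\kappa\log\log n\}.
\]
\end{theorem}

Thus shortening the time interval does not help. For $s>0$, let $\mathscr{P}_{n,s}$ be the class of all problems with state dimension $n$ that satisfy $(\mathscr{A}1)$--$(\mathscr{A}3)$ with $\kappa=s/\log n$.

\begin{theorem}\label{th3}
For each $s>0$ there is $n_{0}(s)$ such that the following holds for $n\geq n_{0}(s)$.
\begin{enumerate}
\item[(i)] If $s<2\pi^{2}/3$, then $\mathcal{T}$ is contractive for every problem in $\mathscr{P}_{n,s}$. If $s>2\pi^{2}/3$, there is a problem in $\mathscr{P}_{n,s}$ whose iterates $(K_{k},L_{k})=\mathcal{T}^{k}(0)$ satisfy $\sup_{k}|K_{k}(0,i)|=\infty$.
\item[(ii)] If $s<\pi^{2}$, there is $\beta\in(0,1]$ such that $(1-\beta)\,\mathrm{id}+\beta\mathcal{T}$ is contractive for every problem in $\mathscr{P}_{n,s}$. If $s>\pi^{2}$, there is a problem in $\mathscr{P}_{n,s}$ for which no $\beta$ works.
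\item[(iii)] If $s<2\pi^{2}$, some finite combination $\sum_{k}\beta_{k}\mathcal{T}^{k}$, with real $\beta_{k}$ and $\sum_{k}\beta_{k}=1$, is contractive for every problem in $\mathscr{P}_{n,s}$. If $s>2\pi^{2}$, there is a problem in $\mathscr{P}_{n,s}$ for which no such combination is contractive.
\item[(iv)] If $s<2\pi^{2}$, the feedback $\lambda u^{*}$ generates an admissible control for every problem in $\mathscr{P}_{n,s}$, every $\lambda\in[0,1]$ and every initial state. If $s>2\pi^{2}$, there is a problem in $\mathscr{P}_{n,s}$ in which the feedback $\frac12u^{*}$ has infinite cost for every $x\neq0$.
\end{enumerate}
\end{theorem}

\section{Proofs of the main results}
\subsection{Location of the spectrum}
We begin with a variant of the classical interpolation formulas for functions of exponential type; see \cite[Chapter 11]{Boas}. The sharp bound is not assumed on $[-h,h]$, because the Riccati equation will not provide it there.

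\begin{lemma}\label{interp}
Let $n\geq16$, $\nu=\pi^{-1}(\log n+2\log\log n)$ and $0<\nu h<\pi/2$. Let $\Psi$ be odd and analytic in the strip $\{x+\ii y:|y|<\pi/2\}$, with
\[
|\Psi(x)|\leq e^{4|x|}\quad\text{for real }|x|>h,\qquad|\Psi(x+\ii y)|\leq\frac{16\sqrt{n}\,e^{4|x|}}{\cos y}.
\]
Then $|\Psi(h)|\leq\sin(\nu h)+c\,h\log\log n$.
\end{lemma}

\begin{proof}
Note that $3/2\leq\nu\leq\log n$. Put $\Psi_{0}(w)=e^{-w^{2}}\Psi(w)$ and $y_{0}=\pi/2-1/\nu\geq0.9$. We integrate
\[
\frac{\Psi_{0}(w)}{(w^{2}-h^{2})\cos\nu w}
\]
over the boundary of the rectangle $|x|\leq j\pi/\nu$, $|y|\leq y_{0}$, and let the integer $j$ tend to infinity. On the vertical sides $|\cos\nu w|\geq1$, so their contribution vanishes. On the horizontal sides,
\[
|\cos\nu w|\geq\sinh(\nu y_{0})\geq\frac{\sqrt{n}\log n}{4e},\qquad\cos y_{0}\geq\frac{1}{2\nu},\qquad|w^{2}-h^{2}|\geq y_{0}^{2},
\]
so their contribution is bounded by an absolute constant.

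The poles are $\pm h$ and $x_{k}=(k+\frac12)\pi/\nu$, $k\in\mathbb{Z}$, and $|x_{k}|>h$. With $t=\nu h$, the residue theorem and the oddness of $\Psi_{0}$ give
\[
|\Psi_{0}(h)|\leq\sum_{k\in\mathbb{Z}}\omega_{k}|\Psi_{0}(x_{k})|+ch,\qquad\omega_{k}=\frac{t\cos t}{(k+\frac12)^{2}\pi^{2}-t^{2}}>0.
\]
The partial fraction expansion of $\tan t$ shows that $\sum_{k}\omega_{k}=\sin t$. Moreover $\omega_{k}\leq ct/(1+k^{2})$, where for $k=0,-1$ we use $\cos t\leq\pi/2-t$. Since $|\Psi_{0}(x_{k})|\leq1+c\min(|x_{k}|,1)$,
\[
|\Psi_{0}(h)|\leq\sin t+ct\,\frac{\log(2+\nu)}{\nu}+ch\leq\sin t+ch\log\log n.
\]
Finally $h<\pi/3$, so $e^{h^{2}}\leq1+ch$.
\end{proof}

Fix a regime $i$ and an interval $\I=[t_{0},t_{1}]$ of length $\varepsilon$. The symbol $c_{*}$ denotes constants that may depend on the problem and on $\mu$, but not on $i$ or $\I$. Let $\mathbb{H}$ be the space of $m$-dimensional processes on $\I$ with $\|u\|_{2}<\infty$, and define
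\[
\Delta=D\mathcal{R}^{-1/2},\qquad(\mathcal{G}u)(t)=\Delta(t)^{\top}\Lambda(t)\int_{t_{0}}^{t}\Delta u\,dW.
\]
By Lemma \ref{carleson} and Doob's inequality, $\mathcal{G}$ is bounded on $\mathbb{H}$.

Call a bounded operator on $\mathbb{H}$ \emph{causal} if, for every stopping time $\tau$, it preserves the subspace of processes vanishing on $[t_{0},\tau]$. Causal operators form a norm-closed algebra containing $\mathcal{G}$. Let $\mathcal{K}$ be the set of $\mu\in\mathbb{C}$ satisfying \eqref{annulus}, and also \eqref{disc} when $n\geq16$ and $\kappa\leq1$. Note that $0\in\mathcal{K}$.

\begin{lemma}\label{loop}
For a suitable absolute constant in \eqref{disc}, the following holds. If $\mu\notin\mathcal{K}$ and $\varepsilon$ is small enough, then $\mu+\mathcal{G}$ has a causal inverse of norm at most $c_{*}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a normal form.} By $(\mathscr{A}3)$ we have $D^{\top}D\leq\delta R$. We enlarge the state space to $\mathbb{R}^{n+m}$ and put
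\[
M=\begin{pmatrix}I_{n}+\delta P&0\\0&I_{m}\end{pmatrix},\qquad
V=\begin{pmatrix}\delta\Lambda&0\\0&0\end{pmatrix},\qquad
H=\begin{pmatrix}\delta^{-1/2}D\\(R-\delta^{-1}D^{\top}D)^{1/2}\end{pmatrix}\mathcal{R}^{-1/2}.
\]
Then
\begin{equation}\label{normal}
I\leq M\leq(1+\kappa)I,\qquad H^{\top}MH=I_{m},\qquad HH^{\top}\leq M^{-1}.
\end{equation}
The last relation holds because $M^{1/2}H$ is an isometry. The only term of \eqref{SRE} that is quadratic in $\Lambda$ is $\Lambda\Delta\Delta^{\top}\Lambda$. Therefore
\[
dM=(VHH^{\top}V+F)\,dt+V\,dW,\qquad|F|\leq c_{*}(1+|\Lambda|),\qquad[F]\leq c_{*}\sqrt{\varepsilon}.
\]
The trace of a product of two nonnegative matrices is nonnegative, so the drift of $|M-I|^{2}$ is at least $|V|^{2}-c_{*}|F|$. As $|M-I|^{2}\leq n\kappa^{2}$, for small $\varepsilon$ we get
\begin{equation}\label{crude}
\|V\|_{\bmo}\leq2\kappa\sqrt{n}.
\end{equation}
For real $u\in\mathbb{H}$, let $X=\int_{t_{0}}^{\cdot}Hu\,dW$. Then $\mathcal{G}u=H^{\top}VX$ and $(1+\kappa)^{-1}|u|^{2}\leq|Hu|^{2}\leq|u|^{2}$.

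\smallskip
\emph{Step 2: the resolvent identity.} Let $p\in\mathbb{R}\setminus[(1+\kappa)^{-1},1]$, and put
\[
\Sigma=(I-pM)^{-1},\qquad v=MHu+V\Sigma X.
\]
We claim that for every stopping time $\tau$,
\begin{equation}\label{identity}
\E\langle M\Sigma X,X\rangle(\tau)=\E\int_{t_{0}}^{\tau}\Big(|H^{\top}v|^{2}+p\langle\Sigma v,v\rangle+\langle F\Sigma X,\Sigma X\rangle\Big)dt.
\end{equation}
Indeed, $d(M\Sigma)=\Sigma\,dM\,\Sigma+p\,\Sigma V\Sigma V\Sigma\,dt$. With $z=Hu$ and $e=V\Sigma X$, the drift of $\langle M\Sigma X,X\rangle$, apart from the term in $F$, is
\[
|H^{\top}e|^{2}+p\langle\Sigma e,e\rangle+2\langle\Sigma e,z\rangle+\langle M\Sigma z,z\rangle.
\]
On the other hand $H^{\top}v=u+H^{\top}e$ and $|u|^{2}=\langle Mz,z\rangle$. Hence
\[
|H^{\top}v|^{2}+p\langle\Sigma v,v\rangle=|H^{\top}e|^{2}+p\langle\Sigma e,e\rangle+2\langle(I+pM\Sigma)e,z\rangle+\langle M(I+pM\Sigma)z,z\rangle.
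\]
The two expressions agree because $I+pM\Sigma=\Sigma$. The drift is integrable by Lemma \ref{carleson}, and so is $\sup|X|^{2}$. The local martingale part is thus a martingale, and \eqref{identity} follows.

\smallskip
\emph{Step 3: the annulus.} Taking $p=0$ in \eqref{identity} gives
\begin{equation}\label{twosided}
\Big(\frac{1}{1+\kappa}-c_{*}\sqrt{\varepsilon}\Big)\E\int_{t_{0}}^{\tau}|u|^{2}dt\leq\E\int_{t_{0}}^{\tau}|u+\mathcal{G}u|^{2}dt\leq(1+\kappa+c_{*}\sqrt{\varepsilon})\,\E\int_{t_{0}}^{\tau}|u|^{2}dt.
\end{equation}
To see that $I+\mathcal{G}$ is onto, take $u'\in\mathbb{H}$. Solve the linear equation $dX=H(u'-H^{\top}VX)\,dW$, $X(t_{0})=0$, and put $u=u'-H^{\top}VX$. Apply the left inequality to $u1_{[t_{0},\tau]}$ along a localizing sequence. This shows that $u\in\mathbb{H}$, and $u+\mathcal{G}u=u'$. The same inequality shows that the inverse is causal. Hence
\begin{equation}\label{norms}
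\|I+\mathcal{G}\|,\ \|(I+\mathcal{G})^{-1}\|\leq\sqrt{1+\kappa}+c_{*}\sqrt{\varepsilon}.
\end{equation}

\smallskip
\emph{Step 4: the angle.} Let $n\geq16$, $\kappa\leq1$ and $\|u\|_{2}=1$. Put $h=\frac14\log(1+\kappa)$ and $N=(M-I)/\kappa$, so that $0\leq N\leq I$. For $w=x+\ii y$ with $|y|<\pi/2$, define
\[
\Sigma(w)=\frac{\sinh(w+h)}{\sinh2h}\Big(e^{w-h}(I-N)+e^{h-w}N\Big)^{-1},\qquad f(w)=u+H^{\top}V\Sigma(w)X.
\]
Then $f(h)=u+\mathcal{G}u$ and $f(-h)=u$. The matrix being inverted is normal, and its eigenvalues have real part at least $e^{-|x-h|}\cos y$. Hence $\|\Sigma(w)\|\leq4e^{2|x|}/(\kappa\cos y)$. By \eqref{crude}, Lemma \ref{carleson} and Doob's inequality, $f$ is analytic with values in the complexification of $\mathbb{H}$, and
\begin{equation}\label{complex}
\|f(w)-u\|_{2}\leq16\sqrt{n}\,e^{2|x|}/\cos y.
\end{equation}

Now let $x$ be real with $|x|>h$. Using $\kappa=2e^{2h}\sinh2h$, one checks that
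\[
\Sigma(x)=(I-pM)^{-1},\qquad p=e^{-2h}\,\frac{\sinh(x-h)}{\sinh(x+h)}.
\]
Here $0<p<(1+\kappa)^{-1}$ if $x>h$, and $p>1$ if $x<-h$. Step 2 applies, with $H^{\top}v=f(x)$. The eigenvalues of $\Sigma=\Sigma(x)$ have the sign of $x$, and their moduli lie between
\[
d_{\pm}=\frac{|\sinh(x+h)|}{\sinh2h}\,e^{\pm|x-h|}.
\]
We use $p\Sigma=(\Sigma-I)M^{-1}$ and \eqref{normal}. If $x>h$, then $d_{-}\geq1$ and $p\Sigma\geq(d_{-}-1)HH^{\top}$. If $x<-h$, then $p\Sigma\leq-(d_{-}+1)HH^{\top}$. In both cases
\[
\operatorname{sgn}(x)\big(|H^{\top}v|^{2}+p\langle\Sigma v,v\rangle\big)\geq d_{-}|f(x)|^{2}.
\]
Thus \eqref{identity} gives $d_{-}\|f(x)\|_{2}^{2}\leq e^{4h}d_{+}+c_{*}\sqrt{\varepsilon}\,d_{+}^{2}$. Since $d_{+}/d_{-}\leq e^{4|x|}$ and $d_{+}\leq c_{*}e^{2|x|}$,
\begin{equation}\label{real}
\|f(x)\|_{2}\leq(1+c_{*}\sqrt{\varepsilon})\,e^{4|x|},\qquad|x|>h.
\end{equation}

With $\nu$ as in Lemma \ref{interp}, we have $0\leq2\nu h-\theta\leq\kappa\log\log n$. Suppose first that $\nu h<\pi/2$. For a real unit vector $u'\in\mathbb{H}$, the function
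\[
\Psi(w)=\frac{1}{2(1+c_{*}\sqrt{\varepsilon})}\,\E\int_{\I}u'^{\top}\big(f(w)-f(-w)\big)dt
\]
satisfies the hypotheses of that lemma, by \eqref{complex} and \eqref{real}. Taking the supremum over $u$ and $u'$, we obtain for small $\varepsilon$
\begin{equation}\label{Gnorm}
\|\mathcal{G}\|\leq2\sin\frac{\min(\theta,\pi)}{2}+c\,\kappa\log\log n.
\end{equation}
If $\nu h\geq\pi/2$, then $\theta\geq\pi-\kappa\log\log n$. In this case \eqref{Gnorm} follows from the bound $\|\mathcal{G}\|\leq2+\kappa$, which \eqref{norms} gives for small $\varepsilon$.

\smallskip
\emph{Step 5: inversion.} Write $\mu+\mathcal{G}=(I+\mathcal{G})-(1-\mu)$. If the right or the left inequality in \eqref{annulus} fails, use the Neumann series in $(I+\mathcal{G})/(1-\mu)$ or in $(1-\mu)(I+\mathcal{G})^{-1}$, respectively. If \eqref{disc} fails, use the series in $\mathcal{G}/\mu$. By \eqref{norms} and \eqref{Gnorm}, the relevant series converges uniformly for small $\varepsilon$, and its terms are causal.
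\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\mu\notin\mathcal{K}$. We first invert $\mu-\Pi_{\I}$ on short intervals. The process $C-D\Gamma+\Delta\Delta^{\top}\Lambda$ is bounded, and $\|A-B\Gamma\|_{\bmo}<\infty$. By \eqref{basic},
\begin{equation}\label{perturb}
\|\Pi_{\I}+\mathcal{U}\mathcal{V}\|\leq c_{*}\sqrt{\varepsilon},\qquad\text{where}\quad\mathcal{V}(y,z)=\Delta^{\top}z,\quad\mathcal{U}u=\mathcal{S}(\Lambda\Delta u).
\end{equation}
The operators $\mathcal{U}$ and $\mathcal{V}$ act separately in each regime. They are bounded between $\mathbb{B}(\I)$ and the bmo space, uniformly in $\I$.

Let $(Y,Z)=\mathcal{U}u$ and $X=\int_{t_{0}}^{\cdot}\Delta u'\,dW$ with $u'\in\mathbb{H}$. The process $Y^{\top}X$ vanishes at both ends of $\I$, so It\^o's formula gives
\[
\E\int_{\I}u'^{\top}\Delta^{\top}Z\,dt=\E\int_{\I}u^{\top}\mathcal{G}u'\,dt.
\]
Hence $\mathcal{V}\mathcal{U}$ is the restriction to bmo of the transpose $\mathcal{G}^{\top}$.

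If $\mathcal{C}$ is causal and $\chi$ is multiplication by $1_{(\tau,t_{1}]}$, then $\chi\mathcal{C}^{\top}=\chi\mathcal{C}^{\top}\chi$. Apply this to the stopping time that equals $\tau$ on a given set of $\mathcal{F}^{W}_{\tau}$ and $t_{1}$ elsewhere. We obtain $\|\mathcal{C}^{\top}u\|_{\bmo}\leq\|\mathcal{C}\|\,\|u\|_{\bmo}$. By Lemma \ref{loop}, $\mu+\mathcal{V}\mathcal{U}$ is therefore invertible on bmo, with inverse of norm at most $c_{*}$. Since $\mu\neq0$,
\[
(\mu+\mathcal{U}\mathcal{V})^{-1}=\mu^{-1}\big(I-\mathcal{U}(\mu+\mathcal{V}\mathcal{U})^{-1}\mathcal{V}\big)
\]
also has norm at most $c_{*}$. By \eqref{perturb}, $\mu-\Pi_{\I}$ is invertible for all sufficiently short $\I$.

Partition $[0,T]$ into such intervals and consider the equation $(\mu-\Pi)(y,z)=(y_{0},z_{0})$. With $Y=\mu y-y_{0}$, it is equivalent to $Y(T)=0$ together with
\[
(\mu-\Pi_{\I})(y,z)=(y_{0},z_{0})+\mathcal{N}\big(Y(t_{1})\big)
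\]
on each interval $\I=[t_{0},t_{1}]$ of the partition. These equations are uniquely solvable from the last interval to the first, and the pieces of $y$ agree at the endpoints. Hence $\mu\notin\spec\Pi$.
\end{proof}

\subsection{An example that fills the arc}
Fix $n\geq16$ and $0<\kappa\leq1$. Put
\[
M_{-}=1+\frac{2\kappa}{n},\qquad M_{+}=1+\kappa-\frac{2\kappa}{n},\qquad M_{0}=\sqrt{M_{-}M_{+}},\qquad a=\frac{1}{2\pi}\log\frac{M_{+}}{M_{-}}.
\]
Then $\log(1+\kappa)-4\kappa/n\leq2\pi a\leq\log2$. On the unit disc consider
\[
\phi(z)=\exp(2a\arctan z)=1+\sum_{k\geq1}\phi_{k}z^{k}.
\]
Its coefficients are real, and $e^{-\pi a}<|\phi|^{2}<e^{\pi a}$. The boundary values of $|\phi|^{2}$ are $e^{\pm\pi a}$, each on a half circle. Hence
\begin{equation}\label{phi}
\sum_{k\geq1}\phi_{k}^{2}=\cosh(\pi a)-1\leq\pi^{2}a^{2},\qquad\phi(\pm\ii\varrho)=e^{\pm2\ii a\artanh\varrho}\quad(0<\varrho<1).
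\end{equation}
Let $S$ be the shift on $\mathbb{R}^{n}$, with $Se_{k}=e_{k+1}$ and $Se_{n}=0$. The matrices $\phi(S)^{\pm1}$ are compressions of multiplication by $\phi^{\pm1}$ on the Hardy space $H^{2}$. So $\|\phi(S)^{\pm1}\|^{2}\leq e^{\pi a}$.

We build a matrix process $M$ forward in time, in rounds. Round $j\geq1$ occupies $[T_{j-1},T_{j}]$, where $T_{j}=(1-2^{-j})T$. Divide it into equal steps numbered $0,\dots,n+1$. From the increments of $W$ over these steps we form the following independent variables:
\begin{itemize}
\item at step $0$, a uniformly distributed cyclic permutation matrix $O$;
\item at steps $k=1,\dots,n$, the signs $\xi_{k}$ of the increments;
\item at step $n+1$, a coin with success probability $1/n$.
\end{itemize}
A round is played if the coins of all earlier rounds succeeded. A played round starts from $M=M_{0}I_{n}$, and during its step $0$ we keep $M$ constant and $D=0$.

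\smallskip
\emph{Steps $1,\dots,n$.} Write $\xi_{k}(t)=\E_{t}\xi_{k}$ and $d\xi_{k}(t)=\chi_{k}\,dW$; the integrand $\chi_{k}$ vanishes outside step $k$. Put
\[
v_{k}=\sum_{l<k}\phi_{k-l}\xi_{l}e_{l},\qquad U(t)=I_{n}+\sum_{k=1}^{n}\xi_{k}(t)e_{k}v_{k}^{\top}.
\]
The process $U$ is adapted, because $v_{k}$ is known when step $k$ begins. During step $k$ define
\[
M=M_{0}\,O^{\top}U^{\top}UO,\qquad D=\sqrt{\kappa}\,O^{\top}e_{k}.
\]
During this step $Ue_{k}=e_{k}$ and $v_{k}^{\top}e_{k}=0$. If $U_{*}$ is the value of $U$ at its beginning, then
\[
U(t)=U_{*}\big(I_{n}+\xi_{k}(t)e_{k}v_{k}^{\top}\big),\qquad U(t)^{-1}=\big(I_{n}-\xi_{k}(t)e_{k}v_{k}^{\top}\big)U_{*}^{-1}.
\]
So both $U$ and $U^{-1}$ are bounded martingales. Their final values are $\Xi\phi(S)^{\pm1}\Xi$, where $\Xi=\diag(\xi_{1},\dots,\xi_{n})$. It follows that $\|U(t)^{\pm1}\|^{2}\leq e^{\pi a}$, and hence $M_{-}I_{n}\leq M(t)\leq M_{+}I_{n}$.

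\smallskip
\emph{Step $n+1$.} Let $M_{1}$ be the value just reached, and set $D=0$. During this step, $M$ is the martingale whose final value is $M_{0}I_{n}$ if the coin succeeds, and
\[
M_{1}+\frac{1}{n-1}(M_{1}-M_{0}I_{n})
\]
if it fails. This martingale starts from $M_{1}$, and the displayed matrix differs from $M_{1}$ by at most $\kappa/n$ in operator norm. After a failure, $M$ stays constant and $D=0$.

\smallskip
Almost surely only finitely many rounds are played. Define, in every regime,
\[
P=(M-I_{n})/\kappa,\qquad G=P(T),\qquad R=1,
\]
and let $A,B,C,Q,b,\sigma,q,r$ vanish. Then $P$ is continuous and $n^{-1}I_{n}\leq P\leq I_{n}$. Let $\Lambda$ be its martingale integrand.

We check \eqref{SRE} during step $k\in\{1,\dots,n\}$ of a played round, in coordinates in which $O=I_{n}$. It\^o's formula gives
\[
dP=\frac{M_{0}}{\kappa}\chi_{k}^{2}\,v_{k}v_{k}^{\top}dt+\frac{M_{0}}{\kappa}\chi_{k}\big(v_{k}e_{k}^{\top}U+U^{\top}e_{k}v_{k}^{\top}\big)dW.
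\]
Consequently
\begin{equation}\label{gain}
\mathcal{R}=e_{k}^{\top}Me_{k}=M_{0},\qquad\Gamma=\kappa^{-1/2}\chi_{k}v_{k}^{\top},\qquad D\Gamma=\chi_{k}e_{k}v_{k}^{\top},
\end{equation}
and the drift of $P$ equals $\Gamma^{\top}\mathcal{R}\Gamma$. At all other times $D=0$ and $P$ has no drift. The coupling term in \eqref{SRE} vanishes because $\sum_{j}q_{ij}=0$. Finally, the drift of $|P|^{2}$ is at least $|\Lambda|^{2}$, so $\|\Lambda\|_{\bmo}^{2}\leq n$. Thus $(\mathscr{A}1)$--$(\mathscr{A}3)$ hold with $\delta=\kappa$.

Now put $\varrho_{n}=1-4n^{-1}\log n\in(0,1)$ and
\begin{equation}\label{thetaprime}
\theta'=2a\artanh\varrho_{n}\geq a\log\frac{n}{4\log n}\geq\theta-c\,\kappa\log\log n.
\end{equation}

\begin{lemma}\label{growth}
Let $0<|\vartheta|\leq\min(\theta',\pi)$ and $\lambda=(1-e^{\ii\vartheta})^{-1}$. For $j_{0}\geq0$ and $x\neq0$, the solution of
\begin{equation}\label{flow}
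dX=-\lambda D\Gamma X\,dW,\qquad X(T_{j_{0}})=x,
\end{equation}
satisfies $\E|X(T_{j})|\to\infty$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Put $\psi=1+\lambda(\phi-1)$. Consider a played round with $O=I_{n}$, initial state $x'$ and final state $x''$. By \eqref{gain}, only the $k$th coordinate moves during step $k$, and
\[
x''_{k}=x'_{k}-\lambda\xi_{k}\sum_{l<k}\phi_{k-l}\xi_{l}x''_{l}.
\]
This says that $\psi(S)\Xi x''=\Xi x'$. A general played round therefore multiplies the state by $O^{\top}\Xi\psi(S)^{-1}\Xi O$.

We estimate $y=\psi(S)^{-1}e_{1}=(y_{0},\dots,y_{n-1})^{\top}$. Write $|\vartheta|=2a\artanh\varrho$ with $0<\varrho\leq\varrho_{n}$. By \eqref{phi}, $\psi$ vanishes at one of the points $\pm\ii\varrho$. Also $|\lambda|\leq\pi/(2|\vartheta|)\leq\pi/(4a\varrho)$. The definition of $y$ gives
\[
\psi(z)\sum_{l<n}y_{l}z^{l}=1+\lambda\sum_{k\geq n}z^{k}\sum_{l<n}\phi_{k-l}y_{l}.
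\]
Each inner sum is at most $\pi a|y|$ in modulus. Evaluating at the zero of $\psi$, we find $1\leq\frac{\pi^{2}}{4}|y|\varrho^{n-1}/(1-\varrho)$. Since $n\geq16$,
\[
|y|\geq\frac{4}{\pi^{2}}(1-\varrho_{n})\varrho_{n}^{1-n}\geq\frac{16}{\pi^{2}}\,n^{3-4/n}\log n\geq n^{3}.
\]

For any $x'\in\mathbb{C}^{n}$,
\[
\E|\psi(S)^{-1}\Xi x'|\geq\big|\E[\xi_{1}\psi(S)^{-1}\Xi x']\big|=|x'_{1}|\,|y|,\qquad\E|(Ox')_{1}|\geq|x'|/n.
\]
So a played round multiplies the conditional mean of $|X|$ by at least $n^{2}$. Let $\Omega_{j}$ be the event that round $j$ is played. By independence of the coin,
\[
\E\big[|X(T_{j})|1_{\Omega_{j+1}}\big]\geq n\,\E\big[|X(T_{j-1})|1_{\Omega_{j}}\big],\qquad j>j_{0}.
\]
As $\Omega_{j_{0}+1}$ has positive probability, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Choose $j_{0}$ with $T_{j_{0}}\geq t_{0}$, and let $j>j_{0}$. For $\lambda\in\mathbb{C}$, let $\Phi$ solve $d\Phi=-\lambda D\Gamma\Phi\,dW$ with $\Phi(0)=I_{n}$. On $[0,T_{j}]$ it is a product of at most $nj$ factors $O^{\top}(I_{n}-\lambda\xi_{k}(t)e_{k}v_{k}^{\top})O$. Hence $\Phi$ and $\Phi^{-1}$ are polynomials in $\lambda$ with bounded coefficients there.

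For a bounded $\mathcal{F}^{W}_{T_{j}}$-measurable $\zeta$, put
\[
y(t)=(\Phi(t)^{\top})^{-1}\E_{t}[\Phi(T_{j})^{\top}\zeta]\quad\text{for }t\leq T_{j},\qquad y(t)=\zeta\quad\text{for }t\geq T_{j}.
\]
This process is bounded, and It\^o's formula gives $dy=\lambda(D\Gamma)^{\top}z\,dt+z\,dW$ for some $z$. Since $\|D\Gamma\|_{\bmo}<\infty$, It\^o's formula for $|y|^{2}$ gives $\|z\|_{\bmo}<\infty$. Use the same pair $(y,z)$ in all regimes. With $X$ as in \eqref{flow}, we then have
\begin{equation}\label{dual}
(I-\lambda\Pi_{[t_{0},T]})(y,z)=\mathcal{N}\zeta,\qquad\E[x^{\top}y(T_{j_{0}})]=\E[X(T_{j})^{\top}\zeta].
\end{equation}

Take $\lambda$ as in Lemma \ref{growth} and $\zeta=\overline{X(T_{j})}/|X(T_{j})|$. The norm of $\mathcal{N}\zeta$ is at most $2$, whereas $\|y\|_{\infty}\geq\E|X(T_{j})|/|x|\to\infty$. So $I-\lambda\Pi_{[t_{0},T]}$ is not bounded below, and $1-e^{\ii\vartheta}$ belongs to the spectrum. By closedness and periodicity, this holds for all $|\vartheta|\leq\theta'$. The theorem now follows from \eqref{thetaprime}.
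\end{proof}

\begin{remark}\label{rem}
Lemma 3.1 of \cite{CL} requires the unbounded part of the coefficient of $L$ to have bmo norm less than one. In this example that part is $-D\Gamma$, and the first round alone gives
\[
\|D\Gamma\|_{\bmo}^{2}\geq\sum_{k}|v_{k}|^{2}\geq(n-1)\phi_{1}^{2}=4a^{2}(n-1).
\]
Since $a$ is comparable to $\kappa$, that requirement forces $\kappa\leq cn^{-1/2}$.
\end{remark}

\subsection{Thresholds for the iteration and for the feedback}
\begin{proof}[Proof of Theorem \ref{th3}]
For $\kappa=s/\log n$, both $\theta$ and $\theta'$ tend to $s/(2\pi)$, and $\kappa\log\log n\to0$. Hence $\mathcal{K}$ lies in any prescribed neighbourhood of the arc $\mathcal{A}_{s}$ of \eqref{arc} once $n$ is large. All negative statements will use the example of Section 3.2.

\smallskip
(i) If $s<2\pi^{2}/3$, then $\max_{\mathcal{A}_{s}}|\mu|=2\sin(s/4\pi)<1$, and Theorem \ref{th1} applies.

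If $s>2\pi^{2}/3$, then for large $n$ Lemma \ref{growth} applies to some $\vartheta\in(\pi/3,\pi]$, for which $|\lambda|<1$. Since $G^{-1}$ is bounded, every bounded real $\zeta$ equals $Gg$ for a bounded target $g$. As $\eta=0$,
\[
\mathcal{T}^{k+1}(0)-\mathcal{T}^{k}(0)=\Pi^{k}\mathcal{N}\zeta=:(y_{k},z_{k}).
\]
Suppose that $K_{k}(0,i)$ were bounded in $k$ for every such $g$. By the uniform boundedness principle, $|y_{k}(0)|\leq c_{*}\|\zeta\|_{\infty}$ for all $k$ and all real $\zeta$, and hence also for complex $\zeta$. Use \eqref{dual} with $t_{0}=0$ and $j_{0}=0$. For bounded $\mathcal{F}^{W}_{T_{j}}$-measurable $\zeta$, it gives
\[
\E[X(T_{j})^{\top}\zeta]=\sum_{k\geq0}\lambda^{k}x^{\top}y_{k}(0).
\]
This holds first for small $\lambda$, by the Neumann series, and then for all $|\lambda|<1$, by analyticity. It bounds $\E|X(T_{j})|$ uniformly in $j$, contrary to Lemma \ref{growth}.

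\smallskip
(ii) Damping sends the spectral point $1-e^{\ii\vartheta}$ to $1-\beta e^{\ii\vartheta}$. If $s<\pi^{2}$, take $\beta=\cos(s/2\pi)$. Then $|1-\beta e^{\ii\vartheta}|^{2}\leq1-\beta^{2}$ for $|\vartheta|\leq s/(2\pi)$. If $s>\pi^{2}$, the spectrum in the example contains the point with $\vartheta=\pi/2$, and $|1-\ii\beta|>1$.

\smallskip
(iii) The linear part of $\sum_{k}\beta_{k}\mathcal{T}^{k}$ is $p(\Pi)$, where $p(\mu)=\sum_{k}\beta_{k}\mu^{k}$ and $p(1)=1$. If $s<2\pi^{2}$, the arc $\mathcal{A}_{s}$ has connected complement and omits $1$. Runge's theorem, applied to $(1-\mu)^{-1}$, gives a polynomial $p_{0}$ such that $p(\mu)=1-(1-\mu)p_{0}(\mu)$ satisfies $|p|\leq\frac12$ on $\mathcal{A}_{s}$. By symmetry of the arc we may take its coefficients real. For large $n$ we have $|p|<1$ on $\mathcal{K}$, so $p(\Pi)$ has spectral radius less than one.

If $s>2\pi^{2}$, the spectrum in the example contains the whole circle $|1-\mu|=1$. By the maximum principle, every polynomial with $p(1)=1$ has modulus at least one somewhere on this circle.

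\smallskip
(iv) Let $s>2\pi^{2}$ and take $g=0$ in the example, so that $u^{*}=-\Gamma X$. Lemma \ref{growth} applies with $\vartheta=\pi$, that is, $\lambda=\frac12$. The state generated by $\frac12u^{*}$ is then unbounded in $L^{1}$. Hence the control is not square integrable, and its cost is infinite.

Now let $s<2\pi^{2}$. For large $n$, the set $\mathcal{K}$ does not meet $[1,\infty)$. The case $\lambda=0$ is trivial, so let $0<\lambda\leq1$. Lemma \ref{loop} applies with $\mu=1/\lambda$. The closed-loop equation is linear and $\Gamma$ is pathwise square integrable, so it has a unique continuous solution $X$.

First freeze the regime on a short interval $\I$, and assume that $X(t_{0})$ is square integrable. Put
\[
\tilde u=-\lambda\Delta^{\top}\Lambda X,\qquad X'=X-\int_{t_{0}}^{\cdot}\Delta\tilde u\,dW.
\]
Let $\tau$ be a stopping time up to which $X-X(t_{0})$ is bounded, and write $\|X\|_{\tau}^{2}=\E\sup_{[t_{0},\tau]}|X|^{2}$. In the equation for $X'$, the coefficient of $X$ is bounded in the diffusion and has finite bmo norm in the drift. Lemma \ref{carleson} and Doob's inequality give
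\[
\|X'\|_{\tau}^{2}\leq c_{*}\big(1+\E|X(t_{0})|^{2}+\varepsilon\|X\|_{\tau}^{2}\big).
\]
On $[t_{0},\tau]$ we have $(\lambda^{-1}+\mathcal{G})(\tilde u1_{[t_{0},\tau]})=-\Delta^{\top}\Lambda X'$. The inverse of $\lambda^{-1}+\mathcal{G}$ is causal and bounded, so $\|\tilde u1_{[t_{0},\tau]}\|_{2}\leq c_{*}\|X'\|_{\tau}$. Hence $\|X\|_{\tau}\leq c_{*}\|X'\|_{\tau}$.

For small $\varepsilon$ we absorb the term $\varepsilon\|X\|_{\tau}^{2}$, let $\tau$ increase to $t_{1}$, and concatenate intervals. One more use of Lemma \ref{carleson} gives a constant $c_{1}\geq1$ such that $u=\lambda u^{*}(t,X,i)$ satisfies
\[
1+\E|X(t_{1})|^{2}+\E\int_{t_{0}}^{t_{1}}|u|^{2}dt\leq c_{1}\big(1+\E|X(t_{0})|^{2}\big)
\]
on every subinterval of $[0,T]$ with a frozen regime.

Finally, condition on the path of $\alpha$, which is independent of $W$. If it has $k$ jumps, the conditional expectation of $\int_{0}^{T}|u|^{2}dt$ is at most $(k+1)c_{1}^{k+1}(1+|x|^{2})$. The number of jumps is stochastically dominated by a Poisson variable, so this bound is integrable. Thus $u$ is admissible.
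\end{proof}

\begin{thebibliography}{99}
\bibitem{ACN} J. R. Angelos, C. C. Cowen and S. K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, Linear Algebra Appl. 170 (1992), 117--135.
\bibitem{Bismut} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, SIAM J. Control Optim. 14 (1976), 419--444.
\bibitem{Boas} R. P. Boas, Entire Functions, Academic Press, 1954.
\bibitem{CL} Y. Chen and P. Luo, Non-homogeneous stochastic linear-quadratic optimal control problems with multi-dimensional state and regime switching, arXiv:2404.00382.
\bibitem{CT} A. Culiuc and S. Treil, The Carleson embedding theorem with matrix weights, Int. Math. Res. Not. (2019).
\bibitem{DT} F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations, Probab. Theory Related Fields 146 (2010), 291--336.
\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Non-homogeneous stochastic LQ control with regime switching and random coefficients, Math. Control Relat. Fields 14 (2024).
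\bibitem{Jackson} J. Jackson, The reverse H\"older inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems, arXiv:2202.13886.
\bibitem{JZ} J. Jackson and G. \v{Z}itkovi\'c, Existence and uniqueness for non-Markovian triangular quadratic BSDEs, arXiv:2101.12302.
\bibitem{Kalman} R. E. Kalman, When is a linear control system optimal?, J. Basic Eng. 86 (1964), 51--60.
\bibitem{Katz} N. H. Katz, Matrix valued paraproducts, J. Fourier Anal. Appl. 3 (1997), 913--921.
\bibitem{Mei} T. Mei, Notes on matrix valued paraproducts, arXiv:math/0512407.
\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil and A. Volberg, Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts, J. Reine Angew. Math. 542 (2002), 147--171.
\bibitem{NTV} F. Nazarov, S. Treil and A. Volberg, Counterexample to the infinite-dimensional Carleson embedding theorem, C. R. Acad. Sci. Paris S\'er. I Math. 325 (1997), 383--388.
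\bibitem{SXZ} G. Shao, Z. Q. Xu and Q. Zhang, Stochastic LQ optimal control with random coefficients and a terminal mean-field cost, arXiv:2605.26721.
\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, SIAM J. Control Optim. 42 (2003), 53--75.
\bibitem{Wen} J. Wen, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic optimal control problems with random coefficients and Markovian regime switching system, SIAM J. Control Optim. 61 (2023).
\end{thebibliography}
\end{document}
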